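# GLOBAL DUALITY IN NONCONCAVE PROGRAMS BY ONE SUBSTITUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fujiwara proved, under five assumptions, that a nonconcave program has no duality gap on its efficient set once its data, normalized to be positive, are transformed by $t\mapsto 1-t^{-q}$ with $q$ large. We give a short proof that uses only two parts of his assumptions. The first is the Kuhn–Tucker condition with strict complementarity. The second is that, with the inactive constraints dropped, the optimum value for nearby right-hand sides is attained along a $C^1$ branch through the solution. No compactness is needed, and the duality holds on the whole set where the objective and constraint functions are positive.

AMS (MOS) Subject Classification: 90C30

Key Words: Nonconcave Program, Quadratic Support, Power Transformation, Global Duality

## SIGNIFICANCE AND EXPLANATION

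A change of scale can sometimes restore the duality that a program loses when it is not concave. For the programs considered here, the reason turns out to be elementary: it comes down to Taylor's formula, a tangent line inequality and the identity $1-(1-r)^2=2r-r^2$.

## 1. Introduction

The subject of this note is the program

$$\text{(P)}\qquad \text{maximize } \{f(x)\ \text{ subject to }\ g(x)\ge b\},$$

with $f:R^n\to R$ and $g:R^n\to R^m$ of class $C^2$, neither of them assumed concave. Fujiwara [2, Theorem 7.4] showed, under the assumptions recalled in Section 2, that the Lagrangian of (P) acquires a global saddle point after the transformation $t\mapsto1-t^{-q}$, which he took from Scarf [10]. His proof first obtains a local support by estimating the eigenvalues of a restricted Hessian. It then treats the rest of a compact efficient set by uniform convergence of power means [3], a division he attributes to Westhoff. A further assumption, (AX), joins the two parts.

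Power transformations were later studied, under different hypotheses, by Li [4], Xu [11], and Li and Sun [5], [6]; see Neussel and Stein [7] for the multiobjective setting. Dolgopolik [1] has organized much of the theory of global saddle points around a localization principle. The global arguments known to us in this line also pass from a local second order result to a global one by some form of compactness.

We proceed differently. The set $K$ of attainable levels satisfies a quadratic inequality that does not involve $q$ (Lemma 4.1), and it is closed under lowering coordinates. Given a point of $K$, we lower it by an explicit formula and insert the result in the quadratic inequality. What comes out is the global support theorem (Theorem 5.1), of which global duality (Theorem 7.1 and Corollary 7.2) is a restatement. The argument computes no Hessian and takes no limit in $q$.

The support functions and the transformed multipliers are Fujiwara's. Quadratic supports as a basis for nonconvex duality go back to Rockafellar [8], and Lemma 4.1 is a standard kind of proximal normal inequality [9, Chapter 6]. Our contribution is the substitution in the proof of Theorem 5.1, which we have not found in earlier work on this problem. None of the cited results is used in the proofs.

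## 2. Definitions and Notation

Let $x^*$ be a feasible point of (P), and set

$$I:=\{1,\dots,m\},\qquad J:=\{j\in I\mid g_j(x^*)=b_j\},\qquad J_0:=J\cup\{0\}.$$

We write $g_0:=f$, $b_0:=f(x^*)$, $G:=(g_0,\dots,g_m)$ and $y^*:=(b_0,\dots,b_m)$. Define

$$K:=\{y\in R^{m+1}\mid y\le G(x)\text{ for some }x\in R^n\},$$

$$w_J(y_J):=\sup\{f(x)\mid g_J(x)\ge y_J\}.$$

Thus $z\le y\in K$ implies $z\in K$, and every $z\in K$ satisfies $z_0\le w_J(z_J)$.

**Definition** (efficient point). A point $y\in K$ is *efficient* with respect to $S\subseteq I$ if every $z\in K$ with $z_i\ge y_i$ for all $i\in S\cup\{0\}$ agrees with $y$ at those indices. The set of points efficient with respect to some $S$ is $\mathrm{eff}(K)$, and $\mathrm{eff}(X):=G^{-1}(\mathrm{eff}(K))$.

The assumptions of [2] are as follows.

**(A1)** The point $x^*$ is the only global solution of (P), with multiplier $u^*$. Every local solution satisfies linear independence of the active gradients, strict complementarity and the second order sufficient condition. Every program obtained by deleting constraints has at most one global solution.

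**(A2)** The point $y^*$ is efficient with respect to $J$.

**(A3)** The set $\mathrm{eff}(K)$ is compact.

**(A4)** For $y_J$ near $b_J$ we have $w_J(y_J)=f(x(y_J))$. Here $x(\cdot)$ is the $C^1$ branch through $x^*$ that the implicit function theorem defines from the equations $\nabla f(x)+\sum_Ju_j\nabla g_j(x)=0$, $g_J(x)=y_J$.

**(AX)** The neighborhood on which the local support theorem [2, Theorem 4.1] holds can be chosen independently of $q$, for $q$ large.

In [2], constants are added to the $g_i$ and $b_i$ so that $\mathrm{eff}(K)$, and with it $y^*$, lies in the open positive orthant. The transformation is applied after this normalization.

We assume only that $b_0,\dots,b_m>0$ and that the following two conditions hold. They are contained in (A1) and (A4) respectively.

**(H1)** There are numbers $u_j^*>0$, $j\in J$, with $\nabla f(x^*)+\sum_Ju_j^*\nabla g_j(x^*)=0$.

**(H2)** There is a $C^1$ map $x(\cdot)$ on an open neighborhood $N$ of $b_J$ such that $x(b_J)=x^*$ and

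$$g_J(x(y_J))=y_J,\qquad f(x(y_J))=w_J(y_J)\qquad (y_J\in N).$$

If $J$ is empty, (H2) says that $x^*$ maximizes $f$. We put $u_0^*:=1$ and $u_i^*:=0$ for $i\notin J_0$. Sums without a stated range are taken over $J_0$.

## 3. Nonlinear Support Functions

Let $a_i:=u_i^*b_i$, which is positive for $i\in J_0$, and let $A:=\sum a_i$. For $q>0$ and any $y$ whose coordinates in $J_0$ are positive, define

$$S_q(y):=\sum a_i\bigl(1-(b_i/y_i)^q\bigr).$$

The support function used in [2] is $F_q(y)=(\sum c_iy_i^{-q})^{-1/q}$, where $c_i=a_ib_i^q/\sum a_kb_k^q$. Since

$$S_q(y)=A\bigl(1-(F_q(y^*)/F_q(y))^q\bigr),$$

the numbers $S_q(y)$ and $F_q(y)-F_q(y^*)$ have the same sign.

## 4. Quadratic Support

**Lemma 4.1.** *Assume (H1) and (H2). There is a constant $C>0$ such that every $z\in K$ satisfies*

$$\sum a_id_i\le C\sum a_id_i^2,\qquad\text{where } d_i:=z_i/b_i-1. \tag{4.2}$$

*Proof.* Write $\|d\|^2:=\sum a_id_i^2$ and $L(x):=\sum u_i^*(g_i(x)-b_i)$. The function $L$ is $C^2$, and both $L$ and $\nabla L$ vanish at $x^*$. As $x(\cdot)$ is $C^1$, Taylor's formula gives $L(x(z_J))=O(|z_J-b_J|^2)$. Choose $\delta,M>0$ so that $\|d\|\le\delta$ implies $z_J\in N$ and $L(x(z_J))\le M\|d\|^2$.

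If $\|d\|\le\delta$, then (H2) gives $z_0\le w_J(z_J)=f(x(z_J))$ and $z_J=g_J(x(z_J))$. Hence

$$\sum a_id_i=\sum u_i^*(z_i-b_i)\le L(x(z_J))\le M\|d\|^2.$$

If $\|d\|>\delta$, the Cauchy–Schwarz inequality gives $\sum a_id_i\le\sqrt A\,\|d\|\le(\sqrt A/\delta)\|d\|^2$. So $C:=\max\{M,\sqrt A/\delta\}$ will do. **QED**

The lemma places no sign restriction on $z$. From now on $C$ denotes the constant in (4.2).

## 5. Global Support Theorem

**Theorem 5.1** (Global Support). *Assume (H1) and (H2), and let $q>4C$. If $y\in K$ and $y_i>0$ for $i\in J_0$, then $S_q(y)\le0$; equivalently, $F_q(y)\le F_q(y^*)$. Equality holds only if $y_i=b_i$ for all $i\in J_0$.*

*Proof.* For $i\in J_0$ set

$$r_i:=1-(b_i/y_i)^{q/2},\qquad z_i:=b_i\,(1+2r_i/q),$$

and let $z_i:=y_i$ for the other indices. The convex function $t^{-q/2}$ lies above its tangent at $t=1$, so $r_i\le\frac q2(y_i/b_i-1)$. This says that $z\le y$, and therefore $z\in K$.

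For this $z$ we have $d_i=2r_i/q$, so (4.2) reads $2\sum a_ir_i\le(4C/q)\sum a_ir_i^2$. Since $1-(b_i/y_i)^q=2r_i-r_i^2$,

$$S_q(y)=2\sum a_ir_i-\sum a_ir_i^2\le-\Bigl(1-\frac{4C}{q}\Bigr)\sum a_ir_i^2 .$$

The right side is negative unless every $r_i$ is zero, that is, unless $y_i=b_i$ for all $i\in J_0$. **QED**

Restricting $y$ to $\mathrm{eff}(K)$ gives Theorem 5.1 of [2].

## 6. Transformation

For $t>0$ put $\tilde t:=1-t^{-q}$, an increasing function of $t$. Apply it coordinatewise to $f$, $g$ and $b$ on the set

$$X_+:=\{x\in R^n\mid g_i(x)>0\text{ for } i=0,\dots,m\},$$

which contains $x^*$. The transformed Lagrangian and multipliers are

$$\Lambda(x,v):=\tilde f(x)+v^T(\tilde g(x)-\tilde b),\qquad v_i^*:=u_i^*(b_i/b_0)^{q+1}\quad(i\in I).$$

From $\tilde y_i-\tilde b_i=b_i^{-q}\bigl(1-(b_i/y_i)^q\bigr)$ we obtain

$$\Lambda(x,v^*)-\tilde f(x^*)=b_0^{-q-1}\,S_q(G(x))\qquad(x\in X_+). \tag{6.1}$$

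## 7. Global Duality Theorem

**Theorem 7.1** (Global Duality). *Assume (H1), (H2) and $b_0,\dots,b_m>0$, and let $q>4C$. For every set $D$ with $x^*\in D\subseteq X_+$,*

$$\tilde f(x^*)=\min_{v\ge0}\ \sup_{x\in D}\ \{\tilde f(x)+v^T(\tilde g(x)-\tilde b)\}.$$

*The minimum is attained at $v^*$, and for $v=v^*$ the supremum is attained at $x^*$.*

*Proof.* By (6.1) and Theorem 5.1, $\Lambda(x,v^*)\le\tilde f(x^*)$ on $D$, with equality at $x^*$. For any $v\ge0$, feasibility of $x^*$ gives $\sup_D\Lambda(\cdot,v)\ge\Lambda(x^*,v)\ge\tilde f(x^*)$. **QED**

**Corollary 7.2** (Fujiwara [2, Theorem 7.4]). *Assume (A1)–(A4), with $\mathrm{eff}(K)$ normalized to lie in the open positive orthant. Then for all sufficiently large $q$,*

$$\tilde f(x^*)=\min_{v\ge0}\ \max_{x\in\mathrm{eff}(X)}\ \{\tilde f(x)+v^T(\tilde g(x)-\tilde b)\}.$$

*Assumption (AX) is not required.*

*Proof.* The points $G(x^*)$ and $y^*$ agree on $J_0$, so $x^*\in\mathrm{eff}(X)$ by (A2). The normalization gives $\mathrm{eff}(X)\subseteq X_+$. Hence Theorem 7.1 applies with $D=\mathrm{eff}(X)$.

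It remains to justify writing "max" for every $v\ge0$. By (A3), the nondecreasing function $\tilde y_0+\sum_Iv_i(\tilde y_i-\tilde b_i)$ has a maximizer $y$ on $\mathrm{eff}(K)$. Choose $x$ with $G(x)\ge y$. If $y$ is efficient with respect to $S$, then $G(x)$ agrees with $y$ on $S\cup\{0\}$, so $G(x)$ is efficient too. This $x$ attains the supremum. **QED**

## 8. The Remaining Assumptions

The following remarks are not needed for the proofs above. The first two assume (H1), (H2) and $b_0,\dots,b_m>0$.

**Remark 8.1.** Assumption (AX) holds automatically. Let $(y_0,y_J)$ be positive, with $y_J\in N$ and $y_0\le w_J(y_J)$. Setting $y_i:=g_i(x(y_J))$ for $i\notin J_0$ completes it to a point of $K$. Theorem 5.1 therefore gives strict local support on one neighborhood for all $q>4C$. Sections 8 and 9 of [2] secure or avoid (AX) by means of strict local concavity or an extra quadratic term. Neither device is needed for global duality.

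**Remark 8.2.** Assumption (A2) also holds automatically. If $z\in K$ and $z_i\ge b_i$ on $J_0$, then $S_q(z)\ge0$, and Theorem 5.1 forces $z_i=b_i$ on $J_0$.

**Remark 8.3.** Dropping (A3) enlarges the class of programs covered. A point efficient with respect to $J$ stays efficient when a coordinate outside $J_0$ is lowered. Read literally, (A2) and (A3) thus force every constraint to be active, whereas Theorem 7.1 allows inactive constraints.

Even with all constraints active, (A3) can fail. Take $f(x)=e^{-x}$, $g(x)=e^x$ and $b=1$. Then (H1) and (H2) hold with $x^*=0$, $u^*=1$ and $x(y)=\log y$. The efficient set contains a whole branch of a hyperbola, and the ordinary Lagrangian is unbounded above for every multiplier $u\ge0$. After the transformation, $\Lambda(x,1)=2-2\cosh qx$, whose maximum is $0=\tilde f(x^*)$.
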